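\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dv}{div}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{STEP #1.}\ }

\title{\bf The closure of the set of propagators for linear degenerate parabolic problems with bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which linear maps $v_0\mapsto v(T,\cdot)$ can be approximately produced, in a prescribed time $T>0$, by the problem
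$$
v_t-\dv(a(x)\nabla v)=\alpha(t,x)v\quad\mbox{in } Q_T=(0,T)\times\Omega,\qquad v(0,\cdot)=v_0,
$$
with Neumann or Dirichlet conditions. The control $\alpha\in L^\infty(Q_T)$ acts on all of $\Omega$ and its size is not restricted. The set $\Omega$ is a connected open set or Riemannian manifold, and $a$ is $C^1$ and positive definite in $\Omega$ but may degenerate at the boundary. The approximation is uniform on compact sets of initial states in $L^2(\Omega)$.

In dimension $d\ge2$ one obtains exactly the bounded operators that preserve positivity, and two successive static controls are enough. On a bounded interval one obtains exactly the totally nonnegative operators. For one static control and $d\geq 2$, the closure in the weak operator topology is the cone of completely positive operators. It follows that, for $d\ge2$, the maximum principle is the only obstruction to steering finitely many states approximately to given targets by the same control. In particular, any state that changes sign can be brought close to any target in any time.
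\end{abstract}

\section{Introduction}

\subsection*{Motivation}
In the energy balance models of Budyko \cite{B} and Sellers \cite{S}, the temperature of the Earth solves a diffusion equation on a compact surface. Averaging along parallels gives an equation on $(-1,1)$ whose principal part $((1-x^2)u_x)_x$ degenerates at the poles. The emitted energy is an affine function of the temperature, so an action on its slope enters the equation as a bilinear control.

Starting from this model, Cannarsa and Floridia \cite{CF} studied the equation $v_t-(av_x)_x=\alpha v$ on $(-1,1)$. They showed that a static control, applied for a long time, brings $v_0$ close to any target $v_d\ge0$ such that $\int v_0v_d\,dx>0$. For a smooth positive target their control is
\begin{equation}\label{CFcontrol}
\alpha=-\frac{(a\,(v_d)_x)_x}{v_d}+\beta,\qquad\beta\in\R .
\end{equation}
The initial state enters only through the constant $\beta$ and the final time. Their argument therefore controls the whole solution operator, which becomes close to a multiple of the orthogonal projection onto $v_d$.

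This suggests the question that we answer here: \emph{which operators can a bilinear control produce?} It contains the control of states that change sign, such as temperature anomalies on the sphere. It also contains the control of several states at once, and that of a state which is only known to lie in a given compact set.

\subsection*{Problem formulation}
We consider
\begin{equation}\label{P}
\left\{\begin{array}{ll}
v_t-\dv(a(x)\nabla v)=\alpha(t,x)v & \mbox{in } Q_T=(0,T)\times\Omega\\[1ex]
a\nabla v\cdot\nu=0\quad(\mbox{or } v=0) & \mbox{on } (0,T)\times\partial\Omega\\[1ex]
v(0,x)=v_0(x) & x\in\Omega,
\end{array}\right.
\end{equation}
under the following assumptions, which are in force throughout.
\begin{enumerate}
\item $\Omega$ is a connected smooth Riemannian manifold of dimension $d$, which contains no boundary points and need not be compact or complete. Examples are a connected open subset of $\R^d$ and a closed surface.
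\item $a$ is a $C^1$ field of symmetric positive definite matrices on $\Omega$. Nothing is assumed about its behaviour near $\partial\Omega$.
\item $v_0\in L^2(\Omega)$ and $\alpha\in L^\infty(Q_T)$ are real valued.
\end{enumerate}
The boundary condition is understood in the variational sense recalled in Section~2. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$, and we set $(g\otimes f)v=\langle f,v\rangle g$. The \emph{propagator} of \eqref{P} is the bounded operator
$$\Phi_\alpha(T):v_0\longmapsto v(T,\cdot).$$

A control is \emph{static} if it does not depend on $t$. It is \emph{piecewise static} if it is static on each interval of a finite partition of $(0,T)$, and the interior points of the partition are its \emph{switches}.

\begin{definition}\label{reach}
A bounded operator $K$ on $L^2(\Omega)$ is approximately reachable at time $T$ if, for every compact set $X\subset L^2(\Omega)$ and every $\varepsilon>0$, there is $\alpha\in L^\infty(Q_T)$ such that
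$$\|\Phi_\alpha(T)v_0-Kv_0\|\le\varepsilon\qquad\mbox{for all } v_0\in X .$$
\end{definition}

Three notions of positivity appear in the answer.

\begin{definition}
Let $K$ be a bounded operator on $L^2(\Omega)$.
\begin{enumerate}
\item $K$ is positivity preserving if $Kv\ge0$ whenever $v\ge0$.
\item For $\Omega=(-1,1)$, $K$ is totally nonnegative if
$$\det\big(\langle K\one_{I_j},\one_{J_i}\rangle\big)_{i,j=1}^n\ge0$$
for every $n\ge 1$ and any two families $I_1<\dots<I_n$ and $J_1<\dots<J_n$ of disjoint subintervals, listed from left to right.
\item $K$ is completely positive if it lies in the closure, for the weak operator topology, of the set of finite sums $\sum_jf_j\otimes f_j$ with $f_j\ge0$.
\end{enumerate}
\end{definition}

The last term is borrowed from matrix theory \cite{BS}.

\subsection*{Main results}
By the maximum principle, every propagator is positivity preserving. In several space dimensions there is no other constraint.

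\begin{theorem}\label{T1}
Let $d\ge2$ and $T>0$. A bounded operator on $L^2(\Omega)$ is approximately reachable at time $T$ if and only if it is positivity preserving. Moreover, for any prescribed $T_1\in(0,T)$, the controls can be taken static on $(0,T_1)$ and on $(T_1,T)$.
\end{theorem}

On an interval, and in particular for the equation of \cite{CF}, there is one family of constraints for each $n$.

\begin{theorem}\label{T2}
Let $\Omega=(-1,1)$ and $T>0$. A bounded operator on $L^2(-1,1)$ is approximately reachable at time $T$ if and only if it is totally nonnegative. The controls can be taken piecewise static.
\end{theorem}

The switch in Theorem \ref{T1} cannot be removed, because static controls have self-adjoint propagators. What they achieve is described next.

\begin{theorem}\label{T3}
Let $d\ge2$ and $T>0$. The closure of $\{\Phi_\alpha(T):\alpha\mbox{ static}\}$ in the weak operator topology is the set of completely positive operators.
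\end{theorem}

Theorem \ref{T1} gives an explicit criterion for simultaneous controllability.

\begin{corollary}\label{C1}
Let $d\ge2$, $T>0$ and $v_1,\dots,v_N,w_1,\dots,w_N\in L^2(\Omega)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is $\alpha\in L^\infty(Q_T)$ with $\|\Phi_\alpha(T)v_i-w_i\|\le\varepsilon$ for all $i$.
\item[(ii)] The same holds with a piecewise static control that has one switch.
\item[(iii)] For every $c\in\R^N$, if $\sum_ic_iv_i\ge0$ a.e., then $\sum_ic_iw_i\ge0$ a.e.
\end{enumerate}
In particular, if $v_0^+\neq0$ and $v_0^-\ne0$, the states reached from $v_0$ at time $T$ with one switch are dense in $L^2(\Omega)$.
\end{corollary}

For example, on the sphere, any $N$ linearly independent states with zero mean can be steered close to $N$ arbitrary targets by one control.

When the energy space $\cV$ of Section~2 is compactly embedded in $L^2(\Omega)$, all initial states can be treated together. This is the case on closed manifolds. By \cite{CF} it is also the case on $(-1,1)$ under the assumptions of that paper, which allow $a(x)=1-x^2$.

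\begin{corollary}\label{C2}
Assume that $\cV\hookrightarrow L^2(\Omega)$ is compact, and let $T>0$. The closure of $\{\Phi_\alpha(T):\alpha\in L^\infty(Q_T)\}$ in the operator norm consists of the compact positivity preserving operators if $d\ge2$, and of the compact totally nonnegative operators if $\Omega=(-1,1)$. For $d\ge2$, piecewise static controls with two switches give the whole closure, and those with one switch do not.
\end{corollary}

For short times the same controls tolerate an unknown Lipschitz nonlinearity.

\begin{corollary}\label{C3}
Let $K$ be a bounded operator which is positivity preserving, with $d\ge2$, or totally nonnegative, with $\Omega=(-1,1)$. Let $X\subset L^2(\Omega)$ be compact and $T,L,\varepsilon>0$. Then there is a piecewise static control, with one switch if $d\ge2$, that has the following property. For every measurable $F(t,x,r)$ which is $L$-Lipschitz in $r$ and vanishes for $r=0$, the solution of \eqref{P} with right-hand side $\alpha v+F(t,x,v)$ satisfies
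$$\|v(T,\cdot)-Kv_0\|\le\varepsilon+(e^{LT}-1)\|K\|\,\|v_0\|\qquad\mbox{for all } v_0\in X.$$
\end{corollary}

If $v_0$ changes sign and $v_d\in L^2(\Omega)$, the positivity preserving operator
$$K=\frac{v_d^+\otimes v_0^+}{\|v_0^+\|^2}+\frac{v_d^-\otimes v_0^-}{\|v_0^-\|^2}$$
maps $v_0$ to $v_d$. So, for $d\ge2$, these semilinear equations can also be steered in small time from any sign-changing state to any neighbourhood of any target.

\begin{remark}
We do not estimate the size of the controls. In Theorem \ref{T2} the number of switches that we use depends on $K$, $X$ and $\varepsilon$, and we do not know whether a fixed number would suffice. The circle is not covered by our results.
\end{remark}

\subsection*{Mathematical motivation}
Controls of the form \eqref{CFcontrol} come from Khapalov's work \cite{K1} on nonnegative states, which \cite{CF} extends to degenerate equations. In one dimension, approximate controllability between states with matching changes of sign was proved in \cite{CK} for linear equations, in \cite{CFK} for semilinear ones, and in \cite{FNT} for degenerate ones. These proofs move the zeros of a single solution.

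In several dimensions, the results of \cite{F,O} concern initial and target states of the same sign. So does the small-time theorem of Duca, Pozzoli and Urbani \cite{DPU}, which needs only finitely many scalar controls on the torus. Khapalov \cite{K2} moves nodal sets in a parallelepiped, when they consist of hyperplanes parallel to the faces and their numbers match. He also describes restrictions that the maximum principle places on the topology of nodal sets. Corollary \ref{C1} shows that, for a sign-changing state, no such restriction survives in the $L^2$ closure.

Approximate control of propagators has been studied for the bilinear Schr\"odinger equation \cite{BCCS,BP}. From Beauchard and Pozzoli \cite{BP} we take the idea of working with the closed semigroup of reachable operators. To our knowledge this semigroup had not been identified for \eqref{P}.

The necessity part of Theorem \ref{T2} is classical in substance, see \cite{KM,Ka}. Its sufficiency part is an analogue for \eqref{P} of the theorem of Whitney and Loewner on matrices \cite{W,L}, and uses that theorem. Two other ideas have precedents in elliptic theory. Colin de Verdi\`ere \cite{CdV} obtains Neumann problems on subdomains by making a weight small outside them. Camar-Eddine and Seppecher \cite{CS} produce nonlocal interactions with thin, highly conducting structures.

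Here is the plan of the proof of Theorem \ref{T1}. We use \eqref{CFcontrol} separately on several disjoint, interwoven regions. Static controls of this kind are slow, because the target fixes the spectral gap. We therefore add to each ground state a large term carried by a thin comb. This term is invisible in the weak topology. It raises the gap to order $k^2$, and it raises the norm of the ground state only by a factor $e^{O(k)}$. So any fixed time is long enough, and we obtain Theorem \ref{T3}.

The first control then stores each number $\langle f_j,v_0\rangle$ in a concentrated profile that is almost orthogonal to the initial data. The second control spreads that profile over a prescribed region $C_j$. The result is $\sum_j\one_{C_j}\otimes f_j$, and such sums approximate every positivity preserving operator.

\section{Preliminaries}

\subsection*{Well-posedness and comparison}
Set $|\nabla u|_a^2=a\nabla u\cdot\nabla u$ and
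$$H^1_a(\Omega)=\Big\{u\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega):\int_\Omega|\nabla u|_a^2<\infty\Big\}.$$
Let $\cV=H^1_a(\Omega)$ in the Neumann case. In the Dirichlet case let $\cV$ be the closure of $C_c^\infty(\Omega)$ in $H^1_a(\Omega)$. We denote by $-A_0$ the self-adjoint operator associated with the form $\int_\Omega|\nabla u|_a^2$ on $\cV$. This is a Dirichlet form, so $e^{tA_0}$ is a positivity preserving contraction. The solution of \eqref{P} is the unique $v\in C([0,T];L^2(\Omega))$ such that
$$v(t)=e^{tA_0}v_0+\int_0^te^{(t-s)A_0}\big(\alpha(s)v(s)\big)\,ds ,$$
and the semilinear problem is solved in the same sense. For a static control, $\Phi_\alpha(T)=e^{T(A_0+\alpha)}$.

Adding a constant $c$ to $\alpha$ multiplies $\Phi_\alpha(T)$ by $e^{cT}$. If we make the controls nonnegative in this way and iterate the integral equation, we find
\begin{equation}\label{comp}
\alpha\le\tilde\alpha,\quad v_0\ge0\qquad\Longrightarrow\qquad0\le\Phi_\alpha(T)v_0\le\Phi_{\tilde\alpha}(T)v_0 .
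\end{equation}
Gronwall's inequality and dominated convergence give
\begin{equation}\label{cont}
\alpha_n\to\alpha\mbox{ boundedly and a.e.}\qquad\Longrightarrow\qquad\Phi_{\alpha_n}(T)\to\Phi_\alpha(T)\mbox{ strongly}.
\end{equation}

\subsection*{Limits of operators}
Unless we say otherwise, closures of sets of bounded operators refer to the seminorms
$$\|K\|_X=\sup_{v\in X}\|Kv\|,\qquad X\subset L^2(\Omega)\mbox{ compact}.$$
This is the topology of Definition \ref{reach}. We use three elementary facts.
\begin{enumerate}
\item[(L1)] A strongly convergent \emph{sequence} of operators is bounded, and hence converges in this topology.
\item[(L2)] Multiplication by a fixed bounded operator, on either side, is continuous. Hence $\overline{\mathcal A}\;\overline{\mathcal B}\subset\overline{\mathcal A\mathcal B}$ for any sets of operators $\mathcal A$ and $\mathcal B$.
\item[(L3)] If a sequence $K_n$ tends to $K$ in the weak operator topology and $S$ is compact, then $SK_n\to SK$ strongly.
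\end{enumerate}
We set
$$\cS(T)=\overline{\{e^{T(A_0+\alpha)}:\alpha\in L^\infty(\Omega)\}} .$$

\subsection*{Cells}
Let $Y=(0,1)^d$. A \emph{cell} is the image of $Y$ under a diffeomorphism from a neighbourhood of $\overline Y$ onto an open subset of $\Omega$. We use this map as coordinates $x=(x_1,\dots,x_d)$ on the cell. Finitely many cells are \emph{separated} if their closures are pairwise disjoint. For $d=1$, cells are relatively compact open intervals.

Exhaust $\Omega$ by compact sets. Cover the $m$-th one, up to a set of measure $1/m$, by separated cells of diameter at most $1/m$. Let $P_m$ be the orthogonal projection onto the span of the indicator functions of these cells. It is positivity preserving, and by testing on continuous functions with compact support we see that
\begin{equation}\label{Pm}
P_m\to I\qquad\mbox{strongly}.
\end{equation}

\begin{lemma}\label{top}
Let $d\ge2$, let $C_1,\dots,C_m$ be separated cells, and give each $C_l$ a label $j(l)\in\{1,\dots,n\}$. Then there are separated cells $U_1,\dots,U_n$ such that $C_l\subset U_{j(l)}$ for every $l$.
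\end{lemma}

\begin{proof}
Take any separated cells $U_1',\dots,U_n'$ and distinct points $p_l\in U'_{j(l)}$. The diffeomorphisms of a connected manifold of dimension at least two act transitively on $m$-tuples of distinct points \cite{MV}. So some diffeomorphism $G$ of $\Omega$ maps each $p_l$ to the centre of $C_l$.

Let $G_t$ be the flow of a smooth, compactly supported vector field that equals $x-(\frac12,\dots,\frac12)$ in the coordinates of each $\overline{C_l}$. As $t\to+\infty$, the set $G_{-t}(C_l)$ shrinks to the centre of $C_l$. For large $t$ it is therefore contained in $G(U'_{j(l)})$, and we take $U_j=G_t(G(U_j'))$.
\end{proof}

\subsection*{Totally nonnegative matrices and kernels}
A matrix is totally nonnegative if all its minors are nonnegative. A kernel $G(x,y)$ is totally nonnegative if $\det(G(x_i,y_j))\ge0$ whenever $x_1<\dots<x_n$ and $y_1<\dots<y_n$. The kernel $\min(x,y)$ on $(0,\infty)^2$ has this property, see \cite[Chapter 3]{Ka}. We denote by $E_{ij}$ the matrix units.

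\begin{theorem}[Whitney \cite{W}, Loewner \cite{L}; see also \cite{FZ}]\label{WL}
Every totally nonnegative $n\times n$ matrix is a limit of finite products of positive diagonal matrices and of matrices $I+bE_{i+1,i}$ and $I+bE_{i,i+1}$ with $b\ge0$.
\end{theorem}

\section{Auxiliary lemmas and proofs of the main results}

Let $U$ be the union of separated cells $U_1,\dots,U_n$. A \emph{weight} on $U$ is a measurable function $\rho$ that lies between two positive constants on $U$ and vanishes elsewhere. Let $-L_\rho$ be the self-adjoint operator in $L^2(U)$ associated with the closed form
$$q_\rho(\rho u)=\int_U\rho^2|\nabla u|_a^2,\qquad u\in H^1(U).$$
It is a direct sum over the cells, it has compact resolvent, and its kernel is spanned by the functions $\rho_j=\rho\one_{U_j}$. We extend $e^{TL_\rho}$ by zero on $L^2(\Omega\setminus U)$. It is then a compact self-adjoint contraction of $L^2(\Omega)$.

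The first lemma says that a static control can insulate the cells and prescribe the ground state in each of them.

\begin{lemma}\label{loc}
Let $d\ge1$, let $\rho$ be a weight on $U$, and let $\beta:U\to\R$ be constant on each cell. Then $e^{T\beta}e^{TL_\rho}\in\cS(T)$ for every $T>0$.
\end{lemma}

\begin{proof}
\step1 We define the controls. Extend $\rho|_U$ by $1$, regularize it, multiply it by cut-off functions equal to $1$ on $\overline U$ whose supports shrink to $\overline U$, and add $1/k$. This gives smooth functions $\sigma_k>0$ on $\Omega$, each constant outside a compact set, such that
$$\sigma_k\le C\mbox{ in }\Omega,\qquad\sigma_k\ge1/C\mbox{ in }U,\qquad\sigma_k\to\rho\mbox{ a.e. in }\Omega .$$
Fix a compact neighbourhood $N$ of $\overline U$. Choose positive numbers $\kappa_k\to\infty$ so slowly that
\begin{equation}\label{kappa}
\kappa_k\int_{N\setminus U}\sigma_k^2\longrightarrow0 .
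\end{equation}
Let $\beta_k=\beta$ in $U$ and $\beta_k=-\kappa_k$ elsewhere, and set
$$\alpha_k=-\frac{\dv(a\nabla\sigma_k)}{\sigma_k}+\beta_k\in L^\infty(\Omega).$$
Since $\nabla\sigma_k$ has compact support, multiplication by $\sigma_k$ is an isomorphism of $\cV$. For the same reason an integration by parts has no boundary terms, and it gives, for $u,\varphi\in\cV$,
$$\int_\Omega a\nabla(\sigma_ku)\cdot\nabla(\sigma_k\varphi)-\int_\Omega\alpha_k\sigma_k^2u\varphi=\int_\Omega\sigma_k^2\big(a\nabla u\cdot\nabla\varphi-\beta_ku\varphi\big).$$
Hence, with $\lambda=1+\max|\beta|$, the self-adjoint operators $R_k=(\lambda-A_0-\alpha_k)^{-1}$ exist and have spectrum in $[0,1]$.

\step2 Let $R$ be $(\lambda-\beta-L_\rho)^{-1}$ on $L^2(U)$ and $0$ on $L^2(\Omega\setminus U)$. We show that $R_k\to R$ strongly. Given $f\in L^2(\Omega)$, write $R_kf=\sigma_ku_k$. Then
\begin{equation}\label{weak}
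\int_\Omega\sigma_k^2\big(a\nabla u_k\cdot\nabla\varphi+(\lambda-\beta_k)u_k\varphi\big)=\int_\Omega\sigma_kf\varphi\qquad\mbox{for all }\varphi\in\cV .
\end{equation}
The choice $\varphi=u_k$ yields
\begin{equation}\label{energy}
\int_\Omega\sigma_k^2\big(|\nabla u_k|_a^2+(\lambda-\beta_k)u_k^2\big)\le\|f\|^2 .
\end{equation}
Thus $R_kf\to0$ in $L^2(\Omega\setminus U)$, and $u_k$ is bounded in $H^1(U)$. Along a subsequence, $u_k\to u$ weakly in $H^1(U)$ and strongly in $L^2(U)$.

Now let $\varphi$ be smooth and supported in $N$. By \eqref{energy} and the Cauchy--Schwarz inequality, the contribution of $\Omega\setminus U$ to the left side of \eqref{weak} is at most
$$C_\varphi\|f\|\Big((\lambda+\kappa_k)\int_{N\setminus U}\sigma_k^2\Big)^{1/2}$$
in absolute value. This tends to zero by \eqref{kappa}. In the limit we obtain
$$\int_U\rho^2\big(a\nabla u\cdot\nabla\varphi+(\lambda-\beta)u\varphi\big)=\int_U\rho f\varphi .$$
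The restrictions of these $\varphi$ are dense in $H^1(U)$, because the cells are separated Lipschitz domains. So $\rho u=Rf$, and the whole sequence $R_kf$ converges to $Rf$.

\step3 The function $h(r)=e^{T(\lambda-1/r)}$, with $h(0)=0$, is a uniform limit of polynomials on $[0,1]$. Therefore $e^{T(A_0+\alpha_k)}=h(R_k)$ converges strongly to $h(R)=e^{T\beta}e^{TL_\rho}$, and (L1) applies.
\end{proof}

Next we construct weights with a large spectral gap. For an integer $k\ge2$ and $0<\tau\le1/k$, define on $(0,1)$
$$\theta_{k,\tau}(y)=\left\{\begin{array}{ll}1/\tau&\mbox{if the fractional part of $ky$ is less than $\tau$,}\\0&\mbox{otherwise.}\end{array}\right.$$
This function has period $1/k$ and mean value $1$ on each period.

\begin{lemma}\label{comb}
Let $d\ge2$, $k\ge2$ and $0<\tau\le1/k$. There is a bounded measurable function $w\ge1$ on $Y$ such that
\begin{equation}\label{mass}
|\{w\ne1\}|\le2\tau,\qquad\int_Yw\le3e^{dk},
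\end{equation}
and, with $C$ independent of $k$ and $\tau$,
\begin{equation}\label{gap}
\inf_{c\in\R}\int_Y(u-c)^2w\le\frac C{k^2}\int_Y|\nabla u|^2w\qquad\mbox{for all }u\in H^1(Y).
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=\theta_{k,\tau}$ and $\omega=\tau^{-1}\one_{(1-\tau,1)}$, and set
$$w=1+w_1+w_2,\qquad w_1=e^{kx_1}\theta(x_2),\qquad w_2=\omega(x_1)\,e^{k(1+x_2+\dots+x_d)} .$$
The term $w_1$ is carried by the teeth of a comb and $w_2$ by its back. Both statements in \eqref{mass} follow directly from this definition.

\step1 We collect some inequalities for $z\in H^1(0,1)$. If $y$ and $y'$ lie in the same period $J$ of $\theta$, then $z(y)^2\le2z(y')^2+\frac2k\int_Jz'^2$. We integrate this against $\theta(y')\,dy\,dy'$, or against $\theta(y)\,dy\,dy'$, and sum over $J$:
\begin{equation}\label{per}
\int z^2\le2\int z^2\theta+\frac2{k^2}\int z'^2,\qquad\int z^2\theta\le2\int z^2+\frac2{k^2}\int z'^2 .
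\end{equation}
For $\zeta=z-z(1)$, integration by parts gives $k\int\zeta^2e^{ky}\le-2\int\zeta z'e^{ky}$. Hence
\begin{equation}\label{hardy}
\int(z-z(1))^2e^{ky}\le\frac4{k^2}\int z'^2e^{ky}.
\end{equation}
Moreover $z(1)^2\le2\int z^2\omega+2\tau\int_{1-\tau}^1z'^2$. We also have $\int e^{ky}\le e^k/k$, and $e^k\le e\cdot e^{ky}$ on $(1-\tau,1)$. Together with \eqref{hardy}, and since $8+4e\le20$, this yields
\begin{equation}\label{hardy2}
\int z^2e^{ky}\le\frac{20}{k^2}\int z'^2e^{ky}+4e^k\int z^2\omega .
\end{equation}

\step2 Subtracting a constant from $u$, we may assume that $\int_Yuw_2=0$. The measure $w_2\,dx$ is a product of measures on intervals. Each factor satisfies the Poincar\'e inequality with constant $4/k^2$. For the exponential factors this follows from \eqref{hardy}, and the first factor is uniform on an interval of length $\tau\le1/k$. The Poincar\'e inequality passes to products with the same constant \cite[Section 4.3]{BGL}, so
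$$\int_Yu^2w_2\le\frac4{k^2}\int_Y|\nabla u|^2w_2 .$$
The second inequality in \eqref{per}, used in the variable $x_2$, and the bound $e^k\omega(x_1)\le w_2$ give
$$e^k\int_Yu^2\omega(x_1)\theta(x_2)\le2\int_Yu^2w_2+\frac2{k^2}\int_Y|\nabla u|^2w_2 .$$
Inequality \eqref{hardy2}, used in the variable $x_1$ and integrated against $\theta(x_2)$, gives
$$\int_Yu^2w_1\le\frac{20}{k^2}\int_Y|\nabla u|^2w_1+4e^k\int_Yu^2\omega(x_1)\theta(x_2).$$
Finally, the first inequality in \eqref{per} and the bound $\theta(x_2)\le w_1$ give
$$\int_Yu^2\le2\int_Yu^2w_1+\frac2{k^2}\int_Y|\nabla u|^2 .$$
Inserting each of these four estimates in the next one proves \eqref{gap}.
\end{proof}

The following lemma provides the first of the two static controls.

\begin{lemma}\label{first}
Let $d\ge2$ and $T>0$. Let $f_1,\dots,f_n\in L^2(\Omega)$ be nonnegative, and let $S$ be a compact operator. Then
$$S\sum_{j=1}^nf_j\otimes f_j\in\overline{S\,\cS(T)} .$$
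\end{lemma}

\begin{proof}
Let $\cW$ be the set of $n$-tuples $(f_1,\dots,f_n)$ for which the conclusion holds. If $f^m\rightharpoonup f$ in $L^2(\Omega)$, then $f^m\otimes f^m\to f\otimes f$ in the weak operator topology. By (L3) and (L1), $\cW$ is therefore closed under weak limits of sequences.

\step1 Suppose that $U_1,\dots,U_n$ are separated cells and that $f_j$ is a weight on $U_j$. Take $w$ from Lemma \ref{comb}, read it in the coordinates of $U_j$, and set
$$\rho_j=f_j\sqrt w,\qquad\rho=\sum_j\rho_j,\qquad e^{T\beta}=\|\rho_j\|^2\ \mbox{ on }U_j .$$
In these coordinates the function $f_j$, the matrix $a$ and the metric are bounded above and below, independently of $k$ and $\tau$. So there are constants $c,C>0$, independent of $k$ and $\tau$, with the following two properties. By \eqref{mass}, $\|\rho_j\|^2\le Ce^{dk}$. By \eqref{gap}, the second eigenvalue of $-L_\rho$ in $L^2(U_j)$ is at least $ck^2$.

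The first eigenvalue is $0$, with eigenfunction $\rho_j$. The eigenfunction expansion thus gives, in the operator norm,
\begin{equation}\label{rem}
\Big\|e^{T\beta}e^{TL_\rho}-\sum_j\rho_j\otimes\rho_j\Big\|\le Ce^{dk-ck^2T}.
\end{equation}
For fixed $k$, the function $\rho_j-f_j$ is bounded in $L^2(\Omega)$ and vanishes outside a set of measure $O(\tau)$. Hence $\rho_j\rightharpoonup f_j$ along any sequence $\tau\to0$. By \eqref{rem}, (L3) and (L1), for every compact $X$,
$$\limsup_{\tau\to0}\Big\|S\,e^{T\beta}e^{TL_\rho}-S\sum_jf_j\otimes f_j\Big\|_X\le C\|S\|\,e^{dk-ck^2T}\sup_{v\in X}\|v\| .$$
The right side tends to $0$ as $k\to\infty$. By Lemma \ref{loc}, $(f_1,\dots,f_n)\in\cW$.

\step2 Suppose that $C_1,\dots,C_m$ are separated cells with labels in $\{1,\dots,n\}$, and that $f_j$ is a nonnegative combination of the indicators of the cells with label $j$. Take $U_1,\dots,U_n$ from Lemma \ref{top}. Step 1 applies to the functions $f_j+\eta\one_{U_j}$ for every $\eta>0$. Letting $\eta\to0$ we get $(f_1,\dots,f_n)\in\cW$.

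\step3 In the general case, \eqref{Pm} allows us to replace $f_j$ by $P_mf_j$. So we may assume that all the $f_j$ are constant on each cell of one separated family and vanish elsewhere. In each of these cells, and for $k\ge2$, consider the slabs
$$\frac l{nk}<x_1<\frac{l+1-1/k}{nk},\qquad l=0,\dots,nk-1 .$$
They are again separated cells. Let $D_j^k$ be the union of the slabs with $l\equiv j$ modulo $n$. Step 2 applies to the functions $nf_j\one_{D_j^k}$, and these converge weakly to $f_j$ as $k\to\infty$.
\end{proof}

The second static control turns concentrated profiles into indicator functions.

\begin{lemma}\label{second}
Let $T>0$ and let $C_1,\dots,C_n$ be separated cells. There is a constant $C$ with the following property. For every $\delta\in(0,1)$ there are compact contractions $S_k\in\cS(T)$ and nonnegative functions $s_{j,k}\in L^2(\Omega)$ such that, for $j=1,\dots,n$,
$$s_{j,k}\rightharpoonup0\quad\mbox{as }k\to\infty,\qquad\|S_ks_{j,k}-\one_{C_j}\|\le C\Big(\delta+\frac1k\Big).$$
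\end{lemma}

\begin{proof}
In the coordinates of each cell, let $\theta=\theta_{k,1/k}(x_1)$. On $U=\bigcup_jC_j$ define
$$\rho=\sqrt{1+\delta^2\theta},\qquad\rho_j=\rho\one_{C_j},\qquad s_{j,k}=(1+\delta^2)\,\frac\theta\rho\,\one_{C_j}.$$
Let $S_k=e^{TL_\rho}$, which belongs to $\cS(T)$ by Lemma \ref{loc}. The constants below do not depend on $k$ or $\delta$.

We have $s_{j,k}^2\le4\theta/\delta^2$, and $s_{j,k}$ vanishes outside a set of measure $O(1/k)$. So $s_{j,k}\rightharpoonup0$. Also $(\rho-1)^2\le\delta^2\theta$ on $U$, and hence $\|\rho_j-\one_{C_j}\|\le C\delta$. Since $S_k\rho_j=\rho_j$, it remains to prove that
\begin{equation}\label{dual}
\|S_k(s_{j,k}-\rho_j)\|\le C/k .
\end{equation}

Let $\|g\|=1$ and write $S_kg=\rho u$. By the spectral theorem, $\|\rho u\|\le1$ and $q_\rho(\rho u)\le1/T$. As $\rho\ge1$ on $U$, it follows that $\|u\|_{H^1(U)}\le C$. Our definitions give $(s_{j,k}-\rho)\rho=\theta-1$ on $C_j$. If $\gamma$ is the density of the volume in the coordinates of $C_j$, then
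$$\langle S_k(s_{j,k}-\rho_j),g\rangle=\int_Y(\theta-1)\,u\gamma\,dx=-\int_Y\Theta(x_1)\,\partial_1(u\gamma)\,dx .$$
Here $\Theta(y)=\int_0^y(\theta-1)$ vanishes at $0$ and $1$ and satisfies $|\Theta|\le1/k$. This proves \eqref{dual}.
\end{proof}

We can now prove the two theorems in dimension $d\ge2$.

\begin{proof}[Proof of Theorem \ref{T1}]
Necessity follows from \eqref{comp}. For sufficiency, put $T_2=T-T_1$ and let $\cP$ be the closure of the set of operators
$$e^{T_2(A_0+\alpha_2)}e^{T_1(A_0+\alpha_1)},\qquad\alpha_1,\alpha_2\in L^\infty(\Omega).$$
We must show that $\cP$ contains every positivity preserving $K$.

\step1 By \eqref{Pm}, $P_mK\to K$ strongly. If $C_1,\dots,C_n$ are the cells that define $P_m$, then
\begin{equation}\label{finite}
P_mK=\sum_{j=1}^n\one_{C_j}\otimes f_j,\qquad f_j=\frac{K^*\one_{C_j}}{|C_j|}\ge0 .
\end{equation}
So it is enough to show that the operator \eqref{finite} belongs to $\cP$.

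\step2 Fix $\delta\in(0,1)$ and $M>0$. Take $S_k\in\cS(T_2)$ and $s_{j,k}$ from Lemma \ref{second}. By (L2), $S_k\,\cS(T_1)\subset\cP$. We apply Lemma \ref{first} at time $T_1$, with the compact operator $S_k$ and the nonnegative functions $M^{-1/2}(f_j+Ms_{j,k})$. It shows that $\cP$ contains
$$K_k=\sum_{j=1}^n\Big(S_ks_{j,k}+\frac1MS_kf_j\Big)\otimes\big(f_j+Ms_{j,k}\big).$$

\step3 Let $X$ be compact. Since $s_{j,k}\rightharpoonup0$, we have $\sup_{v\in X}|\langle s_{j,k},v\rangle|\to0$. By Lemma \ref{second},
$$\limsup_{k\to\infty}\|K_k-P_mK\|_X\le\sum_{j=1}^n\Big(C\delta+\frac{\|f_j\|}M\Big)\|f_j\|\,\sup_{v\in X}\|v\| .$$
The right side is as small as we wish when $\delta$ is small and $M$ is large. Hence $P_mK\in\cP$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\alpha$ be static and $H=e^{T(A_0+\alpha)/2}$. If $e_j$ are the normalized indicators of the cells that define $P_m$, then
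$$HP_mH=\sum_j(He_j)\otimes(He_j),\qquad He_j\ge0 .$$
These operators converge strongly to $H^2=\Phi_\alpha(T)$, which is therefore completely positive.

Conversely, use Lemma \ref{first} with $S$ an arbitrary orthogonal projection of finite rank. It shows that every sum $\sum_jf_j\otimes f_j$ with $f_j\ge0$ lies in the weak closure of the static propagators. So does every completely positive operator.
\end{proof}

We turn to $\Omega=(-1,1)$. Let $\cR(T)$ be the closure of the set of propagators at time $T$ of piecewise static controls. By (L2), $\cR(T)\cR(T')\subset\cR(T+T')$. Hence
$$\cR=\bigcap_{T>0}\cR(T)$$
is closed and stable under products.

\begin{lemma}\label{blocks}
Let $U_1,\dots,U_n$ be separated intervals in $(-1,1)$. Let $f_j,g_j\in L^2(-1,1)$ be nonnegative and vanish outside $U_j$. Then $\sum_jg_j\otimes f_j\in\cR$.
\end{lemma}

\begin{proof}
\step1 Multiplication by a nonnegative $\phi\in L^\infty(-1,1)$ belongs to $\cR$. To see this, fix $T>0$ and let $H_m=e^{TL_\rho}$, with $\rho=1$ on the cells that define $P_m$. This contraction satisfies $H_mP_m=P_m$, so $H_m\to I$ strongly by \eqref{Pm}. The functions $\phi_m=P_m\phi+1/m$ are positive and constant on each cell. They are uniformly bounded and tend to $\phi$ in measure. Thus $\phi_mH_m$, which belongs to $\cS(T)$ by Lemma \ref{loc}, converges strongly to multiplication by $\phi$.

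\step2 Fix $t>0$ and points $x_j\in U_j$. Let $H=e^{tL_\rho}\in\cS(t)$, with $\rho=1$ on $U=\bigcup_jU_j$. This is the solution operator of a uniformly parabolic Neumann problem on each $U_j$. It maps $L^2$ boundedly into $H^1(U)$ and, by symmetry, $H^1(U)'$ into $L^2$.

The function $p_j=H\delta_{x_j}$ satisfies $\langle p_j,v\rangle=(Hv)(x_j)$. It vanishes outside $U_j$, and it is positive a.e.\ in $U_j$ by the strong maximum principle.

Let $\chi_m=m\sum_j\one_{(x_j,x_j+1/m)}$. Since $H^1(U)\subset C^{1/2}(\overline U)$, for every $v\in L^2$ we have
$$\chi_mHv\longrightarrow\sum_j(Hv)(x_j)\,\delta_{x_j}\qquad\mbox{in }H^1(U)' .$$
So $H\chi_mH\to\sum_jp_j\otimes p_j$ strongly. By Step 1, the limit belongs to $\cR(3t)$.

\step3 Multiply this operator on the left by $\sum_j\min(g_j/p_j,m)\one_{U_j}$ and on the right by $\sum_j\min(f_j/p_j,m)\one_{U_j}$, and let $m\to\infty$. We obtain $\sum_jg_j\otimes f_j\in\cR(5t)$. Since $t>0$ is arbitrary, the lemma follows.
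\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\step1 We prove necessity. The class of totally nonnegative operators is closed, since each determinant involves finitely many scalar products. It is stable under products: if $K_1$ and $K_2$ belong to it, so does $K_2P_mK_1$ by the Cauchy--Binet formula, and $K_2P_mK_1\to K_2K_1$ strongly. It contains multiplication by any bounded $\phi\ge0$, because only the identity permutation contributes to $\det(\int_{I_j\cap J_i}\phi)$.

The operator $A_0$ is a self-adjoint Sturm--Liouville operator. Its boundary conditions are separated, since its domain is stable under multiplication by smooth functions that are constant near each end point. For $\lambda>0$, the kernel of $(\lambda-A_0)^{-1}$ is therefore
$$G(x,y)=p(\min(x,y))\,q(\max(x,y)),$$
where $p$ and $q$ solve $(az')'=\lambda z$ and $a(p'q-pq')=1$, see \cite[Section 9.2]{Te}. As $G\ge0$, we may take $p,q\ge0$. Being nontrivial solutions, they are then positive in $(-1,1)$. Hence $r=p/q$ is positive and increasing, and
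$$G(x,y)=q(x)\,q(y)\min(r(x),r(y))$$
is a totally nonnegative kernel. Integrating $\det(G(x_i,y_j))$ over $x_i\in J_i$ and $y_j\in I_j$, we see that $(\lambda-A_0)^{-1}$ is totally nonnegative.

The same then holds for $e^{tA_0}=\lim_m(I-\frac tmA_0)^{-m}$. By Trotter's formula it holds for $e^{t(A_0+\alpha)}$ with $\alpha$ static, and so for the propagators of piecewise static controls. Any $\alpha\in L^\infty(Q_T)$ is the bounded a.e.\ limit of its averages over dyadic time intervals. By \eqref{cont}, all propagators are totally nonnegative, and so are their limits.

\step2 Let $C_1<\dots<C_n$ be separated intervals and $e_j=|C_j|^{-1/2}\one_{C_j}$. For an $n\times n$ matrix $B$ set
$$\widehat B=\sum_{i,j}B_{ij}\,e_i\otimes e_j .$$
We claim that $\widehat B\in\cR$ if $B$ is totally nonnegative. The map $B\mapsto\widehat B$ is continuous and multiplicative, so it suffices to treat the matrices listed in Theorem \ref{WL}. Diagonal matrices are covered by Lemma \ref{blocks}.

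Let $B=I+bE_{i+1,i}$. Take separated subintervals $C'<C''$ of $C_i$, with normalized indicators $e'$ and $e''$, and define
\begin{align*}
K_1&=(e'+be'')\otimes e_i+\sum_{j\ne i}e_j\otimes e_j,\\
K_2&=e'\otimes e'+e_{i+1}\otimes(e''+e_{i+1})+\sum_{j\ne i,i+1}e_j\otimes e_j,\\
K_3&=e_i\otimes e'+\sum_{j\ne i}e_j\otimes e_j .
\end{align*}
Lemma \ref{blocks} applies to $K_1$ and $K_3$ with the intervals $C_j$. It applies to $K_2$ after replacing $C_i$ by $C'$, and $C_{i+1}$ by the convex hull of $C''\cup C_{i+1}$.

The product $K_3K_2K_1$ maps $e_i$ to $e_i+be_{i+1}$, fixes the other $e_j$, and vanishes on the orthogonal complement of $e_1,\dots,e_n$. So $\widehat B=K_3K_2K_1\in\cR$. The matrix $I+bE_{i,i+1}$ is treated by exchanging left and right.

\step3 If $K$ is totally nonnegative, then $P_mKP_m=\widehat B$ for the totally nonnegative matrix $B_{ij}=\langle Ke_j,e_i\rangle$ built on the cells of $P_m$. By Step 2 and \eqref{Pm}, $K\in\cR$.
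\end{proof}

It remains to prove the corollaries.

\begin{proof}[Proof of Corollary \ref{C1}]
Clearly (ii) implies (i), and (i) implies (iii) by \eqref{comp}. Assume (iii), and write $\mathbf v=(v_1,\dots,v_N)$ and $\mathbf w=(w_1,\dots,w_N)$. By Theorem \ref{T1}, it is enough to show that $\mathbf w$ lies in the closure of the convex cone
$$\{(Kv_1,\dots,Kv_N):K\mbox{ positivity preserving}\}\subset L^2(\Omega)^N .$$
Suppose that it does not. By the Hahn--Banach theorem there is $\mathbf z\in L^2(\Omega)^N$ such that $\int\mathbf z\cdot\mathbf w<0$, while $\sum_i\langle z_i,Kv_i\rangle\ge0$ for all these $K$. Taking $K=g\otimes f$ with arbitrary $f,g\ge0$, we find that $\mathbf z(x)\cdot\mathbf v(y)\ge0$ for a.e.\ $(x,y)$. Thus, for a.e.\ $x$,
$$\mathbf z(x)\in\Gamma=\{c\in\R^N:c\cdot\mathbf v\ge0\mbox{ a.e.}\}.$$
Now apply (iii) to a countable dense subset of $\Gamma$. It shows that, outside one null set, $c\cdot\mathbf w(x)\ge0$ for all $c\in\Gamma$. Hence $\mathbf z\cdot\mathbf w\ge0$ a.e., a contradiction.

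If $N=1$ and the initial state changes sign, then $\Gamma=\{0\}$ and (iii) holds for every target.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Under our assumption, $e^{tA_0}$ is compact for $t>0$. Replacing a control by $0$ on $(0,t)$ makes its propagator compact, and changes that propagator by $O(t)$ in norm. So all propagators, and their limits in norm, are compact. The other necessary conditions come from Theorems \ref{T1} and \ref{T2}.

Conversely, let $K$ be compact and belong to the relevant class. Then
$$\|K-Ke^{tA_0}\|=\|(I-e^{tA_0})K^*\|\longrightarrow0\qquad\mbox{as }t\to0 .$$
Fix a small $t$ and use the control $0$ on $(0,t)$. On $(t,T)$ use the control given by Theorem \ref{T1} or \ref{T2}, where $X$ is the closure of the image of the unit ball under $e^{tA_0}$. The propagator is then close in norm to $Ke^{tA_0}$. For $d\ge2$ this control has two switches.

With one switch, the propagator is a product $H_2H_1$ of two positive semidefinite operators. Its nonzero spectrum is that of $H_1^{1/2}H_2H_1^{1/2}$, so it lies in $(0,\infty)$. Let $e_1,e_2\ge0$ be orthonormal. The compact positivity preserving operator $e_1\otimes e_2+e_2\otimes e_1$ has the isolated eigenvalue $-1$. Every operator close to it in norm has spectrum near $-1$, and hence is not such a product.
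\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
Let $\eta=\varepsilon e^{-LT}$. By Theorem \ref{T1} or \ref{T2}, choose $\alpha$ such that $\Phi_\alpha(T)$ is within $\eta$ of $K$ on the compact set $X\cup\{|v_0|:v_0\in X\}$.

Let $v$ be the solution of the semilinear problem. Set $c=F(t,x,v)/v$ where $v\ne0$, and $c=0$ elsewhere. Then $|c|\le L$ and $v(T,\cdot)=\Phi_{\alpha+c}(T)v_0$. By \eqref{comp},
$$e^{-LT}\Phi_\alpha(T)v_0^\pm\le\Phi_{\alpha+c}(T)v_0^\pm\le e^{LT}\Phi_\alpha(T)v_0^\pm .$$
It follows that
$$|v(T,\cdot)-\Phi_\alpha(T)v_0|\le(e^{LT}-1)\,\Phi_\alpha(T)|v_0|\qquad\mbox{a.e. in }\Omega .$$
Hence $\|v(T,\cdot)-Kv_0\|\le\eta+(e^{LT}-1)(\|K\|\,\|v_0\|+\eta)$, which is the stated bound.
\end{proof}

\begin{remark}
In Theorem \ref{T3} the weak topology cannot be replaced by the strong one. For positive semidefinite $K$ we have $K^{1/2}=h(K)(I+K)$, where $h(r)=\sqrt{|r|}/(1+|r|)$. Continuous functions that vanish at infinity act strongly continuously on self-adjoint operators \cite{Kap}. Hence $K\mapsto K^{1/2}$ is strongly continuous, and every strong limit of static propagators has a positivity preserving square root. However, for orthonormal $e_1,e_2,e_3\ge0$, the completely positive operator
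$$K=(e_1+e_2)\otimes(e_1+e_2)+(e_2+e_3)\otimes(e_2+e_3)$$
satisfies $\langle K^{1/2}e_1,e_3\rangle=\frac{\sqrt3}6-\frac12<0$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux: \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BP} K. Beauchard, E. Pozzoli: \emph{Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, arXiv:2410.02383.

\bibitem{BS} A. Berman, N. Shaked-Monderer: \emph{Completely Positive Matrices}, World Scientific, 2003.

\bibitem{BCCS} U. Boscain, M. Caponigro, T. Chambrion, M. Sigalotti: \emph{A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule}, Comm. Math. Phys. 311 (2012), 423--455.

\bibitem{B} M. I. Budyko: \emph{The effect of solar radiation variations on the climate of the Earth}, Tellus 21 (1969), 611--619.

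\bibitem{CS} M. Camar-Eddine, P. Seppecher: \emph{Closure of the set of diffusion functionals with respect to the Mosco-convergence}, Math. Models Methods Appl. Sci. 12 (2002), 1153--1176.

\bibitem{CF} P. Cannarsa, G. Floridia: \emph{Approximate controllability for linear degenerate parabolic problems with bilinear control}, arXiv:1106.4232.

\bibitem{CFK} P. Cannarsa, G. Floridia, A. Y. Khapalov: \emph{Multiplicative controllability for semilinear reaction-diffusion equations with finitely many changes of sign}, J. Math. Pures Appl. 108 (2017), 425--458.

\bibitem{CK} P. Cannarsa, A. Y. Khapalov: \emph{Multiplicative controllability for reaction-diffusion equations with target states admitting finitely many changes of sign}, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1293--1311.

\bibitem{CdV} Y. Colin de Verdi\`ere: \emph{Sur la multiplicit\'e de la premi\`ere valeur propre non nulle du Laplacien}, Comment. Math. Helv. 61 (1986), 254--270.

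\bibitem{DPU} A. Duca, E. Pozzoli, C. Urbani: \emph{On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories}, arXiv:2407.10521.

\bibitem{F} G. Floridia: \emph{Nonnegative multiplicative controllability for semilinear multidimensional reaction-diffusion equations}, arXiv:2011.09864.

\bibitem{FNT} G. Floridia, C. Nitsch, C. Trombetti: \emph{Multiplicative controllability for nonlinear degenerate parabolic equations between sign-changing states}, arXiv:1710.00690.

\bibitem{FZ} S. Fomin, A. Zelevinsky: \emph{Total positivity: tests and parametrizations}, Math. Intelligencer 22 (2000), 23--33.

\bibitem{Kap} I. Kaplansky: \emph{A theorem on rings of operators}, Pacific J. Math. 1 (1951), 227--232.

\bibitem{Ka} S. Karlin: \emph{Total Positivity}, Vol. I, Stanford University Press, 1968.

\bibitem{KM} S. Karlin, J. McGregor: \emph{Coincidence probabilities}, Pacific J. Math. 9 (1959), 1141--1164.

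\bibitem{K1} A. Y. Khapalov: \emph{Global non-negative controllability of the semilinear parabolic equation governed by bilinear control}, ESAIM Control Optim. Calc. Var. 7 (2002), 269--283.

\bibitem{K2} A. Y. Khapalov: \emph{Multiplicative controllability of the reaction-diffusion equation on a parallelepiped with finitely many zero hyperplanes}, arXiv:2003.00555.

\bibitem{L} C. Loewner: \emph{On totally positive matrices}, Math. Z. 63 (1955), 338--340.

\bibitem{MV} P. W. Michor, C. Vizman: \emph{$n$-transitivity of certain diffeomorphism groups}, Acta Math. Univ. Comenian. 63 (1994), 221--225.

\bibitem{O} M. Ouzahra: \emph{Approximate controllability of the semilinear reaction-diffusion equation governed by a multiplicative control}, arXiv:2006.14397.

\bibitem{S} W. D. Sellers: \emph{A global climatic model based on the energy balance of the earth-atmosphere system}, J. Appl. Meteor. 8 (1969), 392--400.

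\bibitem{Te} G. Teschl: \emph{Mathematical Methods in Quantum Mechanics}, American Mathematical Society, 2009.

\bibitem{W} A. M. Whitney: \emph{A reduction theorem for totally positive matrices}, J. Analyse Math. 2 (1952), 88--92.

\end{thebibliography}

\end{document}
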